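# Beyond $\mathcal W_2$: Sharp Convergence Bounds for Score-Based Generative Models in Relative Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for score-based generative models (SGMs) are stated in Wasserstein distance, total variation or entropy. None of these controls the score of the generated law. We prove that the Euler–Maruyama sampler converges in relative Fisher information, under the assumptions of the $\mathcal W_2$ theorem of Gentiloni-Silveri and Ocello: weak log-concavity, a one-sided Lipschitz condition, and an $L^2$ score error $\varepsilon$ with no regularity of the estimator. On this class, Fisher information dominates both relative entropy and $\mathcal W_2$. Our constants are polynomial in the parameters of the data and independent of the time horizon.

With constant step $h$ in dimension $d$, the Fisher information is of order $dh+\varepsilon^2\log(1/h)$, plus an exponentially small initialization term. A graded grid with $N$ steps reduces the discretization term to $d/N^2$. We prove that these orders are optimal for this sampler. The proof rests on two stability inequalities for Fisher information along the backward diffusion, neither of which requires convexity.

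## 1. Introduction

Score-based generative models are trained by making one score function close to another. It is natural to ask whether the law $q$ that they generate has, in turn, a score close to that of the data law $p_0$. The relevant quantity is the relative Fisher information
$$\mathcal I(q|p_0)=\int|\nabla\log q-\nabla\log p_0|^2\,dq .$$

**SGMs.** An SGM drives the data towards the standard Gaussian law $\gamma$ by an Ornstein–Uhlenbeck (OU) process run for a time $T$. It then simulates the time reversal with a learned score. For the Euler–Maruyama (EM) scheme with step $h$ and score error $\varepsilon$, Gentiloni-Silveri and Ocello [GSO25] proved
$$\mathcal W_2(q,p_0)\le C_0\Big(e^{-T}\mathcal W_2(p_0,\gamma)+\varepsilon T+\sqrt h\,(\sqrt d+\sqrt{\mathrm m_2})\,T\Big).\tag{1}$$
Here $p_0$ is $(\alpha,M)$-weakly log-concave, with one-sided Lipschitz constant $L_U$ and second moment $\mathrm m_2$. The constant $C_0$ is exponential in $(\alpha,M,L_U)$, and they ask whether a polynomial dependence is possible.

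**Fisher information approach.** Such a law satisfies a logarithmic Sobolev inequality with constant $\Lambda=e^{M/\alpha}/\alpha$ (Lemma B.1). Therefore
$$\mathcal W_2^2(q,p_0)\le 2\Lambda\,\mathrm{KL}(q|p_0)\le\Lambda^2\,\mathcal I(q|p_0).\tag{2}$$
There is no converse. As $\xi\to\infty$, the law $(1+\xi^{-1/2}\sin \xi x)\gamma(dx)$ tends to $\gamma$ in $\mathcal W_2$ and in every Rényi divergence, while its Fisher information diverges.

Bounding $\mathcal I$ raises two difficulties. It satisfies no triangle inequality, so the sources of error cannot be treated separately. It also involves a derivative of $q$, whereas the learned score is merely measurable.

**Related literature.** The Wasserstein theory has advanced since (1). First-order bounds of order $\sqrt d\,h$ were obtained under various assumptions by Arsenyan, Vardanyan and Dalalyan [AVD25], Stéphanovitch [St26] and Koike [Ko26]. For the sampler and assumptions of (1), Zhang, Pang and Wang [ZPW26] reduce the discretization term to $\sqrt{Td}\,h$, and obtain a higher order for a midpoint scheme. Koike's bounds for the DDPM sampler cover the same class and do not grow with $T$. The constants in both works are exponential.

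For divergences, see [CCL+23, CDG23], the sharp KL rate of [JZL25], and the Rényi analysis of [LMY+26]. The dependence on the horizon in total variation is studied in [GMRR26]. By the example above, none of these metrics controls $\mathcal I(q|p_0)$.

Fisher information guarantees exist for the different problem of sampling from a given potential. They were proved for time averages of Langevin Monte Carlo in [BCE+22], and for the proximal sampler by Wibisono [Wi25] and Chewi and Wibisono [CW26]. The closest to our method is [Wi25], which shows that Fisher information decreases along an *exact* reverse Gaussian channel. We know of no earlier Fisher information bound for the output of a discretized SGM with a learned score.

**Contributions.**

- We strengthen (1) from $\mathcal W_2$ to Fisher information, for the same sampler and under the same assumptions. The constants are polynomial in $(1/\alpha,M,L_U)$ and do not depend on $T$.
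- On a graded grid, $\sqrt{\mathcal I}$ attains the rate $\sqrt d/N$, previously known only in weaker metrics.
- We give a matching lower bound for each source of error. In particular, at a fixed score error the Fisher information can grow like $\log(1/h)$ as the grid is refined, and no faster.
- The underlying theorem needs only Lipschitz scores and second moments. It uses no convexity and no functional inequality for the data.

Section 2 describes the sampler and Section 3 states the main result. Section 4 gives the lower bounds. Section 5 presents the two stability inequalities, and Section 6 outlines the proof. Complete proofs are in the appendix.

## 2. Score Generative Models

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The set of laws on $\mathbb R^d$ with finite second moment is $\mathcal P_2$. The letters $c,C$ and the symbols $\lesssim,\asymp,O(\cdot)$ refer to universal constants. We set $\mathcal I(\mu|\rho)=\infty$ unless $\mu\ll\rho$ and $\sqrt{d\mu/d\rho}\in H^1_{\rm loc}$.

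### 2.1 The OU-based sampler

Let $p_\tau$ be the law of $e^{-\tau}X+\sigma_\tau Z$, where $X\sim p_0$ and $Z\sim\gamma$ are independent and $\sigma_\tau^2=1-e^{-2\tau}$. We call $\tau$ the noise level. Define
$$s_\tau=\nabla\log(p_\tau/\gamma),\qquad b_\tau(x)=-x+2s_\tau(x)=x+2\nabla\log p_\tau(x).$$
The backward diffusion is
$$dY_t=b_{T-t}(Y_t)\,dt+\sqrt2\,dB_t .\tag{3}$$
If $Y_0\sim p_T$, then $Y_t\sim p_{T-t}$.

Fix levels $T=\tau_0>\dots>\tau_N=0$, steps $h_k=\tau_k-\tau_{k+1}$, and a measurable estimator $\hat s$. The sampler is
$$X_0\sim\gamma,\qquad X_{k+1}=X_k+h_k\big(-X_k+2\hat s(\tau_k,X_k)\big)+\sqrt{2h_k}\,Z_k,\tag{4}$$
with independent standard Gaussian vectors $Z_k$. Its output law is $q=\mathcal L(X_N)$.

The *uniform grid* has $h_k=h$ for all $k$. The *graded grid of order $n$* consists of $0$ and those of the numbers
$$(j/n)^3,\qquad 1+4\log(n/j),\qquad 1+j(T-1)/n\qquad(1\le j\le n)$$
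that lie in $[0,T]$. For $T\ge1$ it has $n\le N\le3n$ steps.

## 3. Convergence guarantees in Fisher information

Let $f_M(r)=2\sqrt M\tanh(r\sqrt M/2)$. We use the two assumptions of [GSO25].

**H1.** The data density is $p_0=e^{-U}$ with $U\in C^1$. There are $\alpha,M,L_U>0$ such that, for all $x,y$ and $r=|x-y|$,
$$\alpha r^2-rf_M(r)\le\langle\nabla U(x)-\nabla U(y),x-y\rangle\le L_Ur^2 .$$

**H2.** For every $k<N$, $\ \|\hat s(\tau_k,X_k)-s_{\tau_k}(X_k)\|\le\varepsilon$.

Since $f_M$ is bounded, H1 forces Gaussian tails, so $\mathrm m_2=\int|x|^2dp_0$ is finite. Under H1 we set
$$\ell=L_U+\frac{1+M}{\alpha\wedge1},\qquad \Lambda=\frac{e^{M/\alpha}}{\alpha}.$$

**Remark 3.1.** The number $\ell$ is a Lipschitz constant for every $\nabla\log p_\tau$. The corresponding constant in [GSO25, Appendix B] does not contain $M$, because its derivation treats $L_U$ as a two-sided bound. With a one-sided bound, $M$ must appear: the mixture in Proposition 4.2 has $\alpha=L_U=1$ and $U''(0)=1-M$. We therefore derive our constants afresh.

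### 3.1 Main result

The next theorem is the form that our result takes under H1. Theorem C.1 treats arbitrary grids and drops weak log-concavity.

**Theorem 3.2.** Assume H1 and H2, and let $T\ge1$.

(a) On the uniform grid with $h\le1/(8\ell)$,
$$\mathcal I(q|p_0)\lesssim \ell^2e^{-4T}\mathcal W_2^2(p_0,\gamma)+\Big(\ell^2+\log\frac1h\Big)\varepsilon^2+(\ell^2d+\ell\,\mathrm m_2)(h+\ell^3h^2).$$

(b) On the graded grid of order $n\ge24\ell T$,
$$\mathcal I(q|p_0)\lesssim \ell^2e^{-4T}\mathcal W_2^2(p_0,\gamma)+(\ell^2+\log N)\,\varepsilon^2+\frac{\ell^4(\ell d+\mathrm m_2)}{N^2}.$$

(c) In the setting of (a),
$$\mathcal W_2(q,p_0)\lesssim\ell\Lambda\Big(e^{-2T}\mathcal W_2(p_0,\gamma)+\varepsilon+\ell\sqrt{\ell d+\mathrm m_2}\;h\Big).$$

**Remark 3.3.**

- Fix $\ell$, and suppose that $\mathrm m_2\lesssim d$ and that the scores are exact. By (b), $O(\sqrt d/\eta)$ steps give $\sqrt{\mathcal I(q|p_0)}\le\eta$ for $\eta\le1$. By (2), this contains the optimal first-order EM rate in $\mathcal W_2$, in $\sqrt{\mathrm{KL}(q|p_0)}$ and in total variation. The bound (1) requires $\tilde O(d/\eta^2)$ steps for $\mathcal W_2$ alone.
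- Parts (a) and (b) are the new results. Part (c) is a by-product that implies (1). It removes the factors of $T$ from the EM bound of [ZPW26], and is comparable to the DDPM bound of [Ko26].
- An exponential constant enters only through the conversion (2). Proposition 4.2 shows that it cannot be avoided in (1).

## 4. Examples and lower bounds

**Proposition 4.1.** Let $d\ge1$ and $T\ge1$, and let all steps be at most $1/8$.

1. *Uniform discretization.* Let $\beta=1/2$, or let $\beta\ge1/2$ satisfy $\beta hd\le1$. There is a law, depending on $h$, that satisfies H1 with $\ell\asymp\beta$ and $\mathrm m_2\lesssim d$, and for which exact scores give $\mathcal I(q|p_0)\ge c\,\ell^2dh$.
2. *Score error.* Let $p_0=\gamma$ and $\varepsilon\le1$, and use the uniform grid with $h\le c$. There is an estimator with $|\hat s-s|\le\varepsilon$ everywhere and $\mathcal I(q|p_0)\ge c\,\varepsilon^2\log(1/h)$.
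3. *Arbitrary grids.* For $p_0=\gamma$ and exact scores, every grid gives $\mathcal I(q|p_0)\ge c\,d/N^2$.
4. *Initialization.* For $p_0=\mathcal N(m,I)$ and exact scores, $\mathcal I(q|p_0)\to e^{-4T}\mathcal W_2^2(p_0,\gamma)$ as $h\to0$.

Thus the terms $\ell^2dh$ and $\varepsilon^2\log(1/h)$ in Theorem 3.2(a) are sharp up to universal constants. The rates $d/N^2$ and $e^{-4T}$ are sharp for fixed $\ell$.

The next example uses the familiar fact that scores barely detect mixture weights (see, e.g., [KHR23]).

**Proposition 4.2 (Gaussian mixture).** The law $p_0=\frac12\mathcal N(-\sqrt M,1)+\frac12\mathcal N(\sqrt M,1)$ satisfies H1 with $\alpha=L_U=1$. If (1) holds for this law, for all $T$, all estimators and all small $h$, then $C_0\ge c\,e^{M/4}/M^2$ for large $M$.

The question of [GSO25] therefore has a negative answer for the inequality (1) itself, and a positive answer in Fisher information.

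## 5. Three regimes

Let $S$ be the transition kernel of (3) from level $\tau$ to level $\tau-\delta$, with $\delta\le1/(8\ell)$. Write $p=p_\tau$ and $p'=p_{\tau-\delta}$. Suppose that a possibly singular law $\mu$ is close in $\mathcal W_2$ to a law $\nu$ of small Fisher information.

**High noise.** For $\tau\gtrsim1/\ell$ we use
$$\sqrt{\mathcal I(\mu S|p')}\le e^{-\delta}\sqrt{\mathcal I(\nu|p)}+\frac{3}{2\delta}\mathcal W_2(\mu,\nu).\tag{5}$$
The factor $e^{-\delta}$ holds even where the drift is expansive. The non-contractive regime of [GSO25] therefore causes no exponential loss.

**Low noise.** For $\tau\lesssim1/\ell$, there are about $\log(1/h)$ dyadic scales and almost no contraction. Here we use
$$\mathcal I(\mu S|p')\le e^{C\ell\delta}\Big(\mathcal I(\nu|p)+\frac{\mathcal W_2^2(\mu,\nu)}{\delta^2}\Big).\tag{6}$$
Errors from different scales then add in squares. This gives $\log(1/h)$ where (5) would give $\log^2(1/h)$.

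**Last step.** No exact transition follows the last step. We treat it with a version of (5) in which $S$ is replaced by a Gaussian kernel.

## 6. Sketch of the proof of the main result

We cut $[0,T]$ into blocks. They have length about $1/\ell$ at high noise and shrink dyadically near $0$. On each block we restart the exact diffusion from the current law of the sampler.

A synchronous coupling shows that, at the end of the block, the sampler is close in $\mathcal W_2$ to the restarted law. The block is short, so Grönwall's lemma costs only a universal factor. Inequality (5) or (6) then converts this distance into a Fisher information bound for the next restarted law. The estimator enters only through the coupling and is never differentiated.

## 7. Conclusions

Under the assumptions of [GSO25], the EM sampler produces a law whose score is close to the data score, at optimal rates and with polynomial constants. We have not optimized the powers of $\ell$ outside the two sharp terms. As in [GSO25], H2 measures the error along the sampler rather than under the training distribution. Our lower bounds concern the scheme (4), and higher-order schemes remain to be studied in this metric.

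# Appendix

Appendix A proves the lower bounds. Appendix B derives the consequences of H1 and proves (5) and (6). Appendix C states and proves the general theorem. Appendix D contains two local estimates, which rely only on the definitions and elementary properties of the sampler and the backward kernel.

In Appendices B.2, B.3, C and D, H1 is replaced by the following weaker condition.

**(L)** The law $p_0\in\mathcal P_2$ has a positive $C^1$ density, and there is $\ell\ge1$ such that $\nabla\log p_\tau$ is $\ell$-Lipschitz for all $\tau\in[0,T]$.

Under (L), $s_\tau$ is $2\ell$-Lipschitz and $b_\tau$ is $3\ell$-Lipschitz. We write
$$\mathrm m_\star=\max_{k\le N}\mathbb E|X_k|^2,\qquad \Gamma=\ell^2d+\mathrm m_\star/\ell .$$
By H2 and induction, $d\le\mathrm m_\star<\infty$.

We use four standard facts.

**(F1)** [BGL14, OV00] If $\mathrm{KL}(\cdot|\rho)\le\frac\Lambda2\mathcal I(\cdot|\rho)$, then $\mathcal W_2^2(\cdot,\rho)\le2\Lambda\,\mathrm{KL}(\cdot|\rho)$. A $\kappa$-strongly log-concave law satisfies both inequalities with $\Lambda=1/\kappa$, and its covariance is at most $I/\kappa$.

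**(F2)** [OV00], [AGS08, §10.4] Let $\rho,\mu,\nu\in\mathcal P_2$, where $\nabla\log\rho$ is $\ell$-Lipschitz and $\mathcal I(\mu|\rho)<\infty$. Then $\mathrm{KL}(\mu|\rho)<\infty$. If $(X,Y)$ is an optimal coupling of $(\mu,\nu)$ and $w=\mathcal W_2(\mu,\nu)$, then
$$\mathrm{KL}(\mu|\rho)-\mathrm{KL}(\nu|\rho)\le\mathbb E\Big\langle\nabla\log\frac\mu\rho(X),X-Y\Big\rangle+\frac\ell2w^2\le w\sqrt{\mathcal I(\mu|\rho)}+\frac\ell2w^2 .$$

**(F3)** [Vi09, Theorem 23.9] Let $\mu_u,\nu_u\in\mathcal P_2$ be weakly continuous curves of absolutely continuous laws. Suppose that they solve continuity equations with locally Lipschitz velocities $v_u,\tilde v_u$ of finite total kinetic energy. Then $\mathcal W_2^2(\mu_u,\nu_u)$ is absolutely continuous. For a.e. $u$, its derivative is $2\mathbb E\langle X-Y,v_u(X)-\tilde v_u(Y)\rangle$, where $(X,Y)$ is the optimal coupling.

**(F4)** [MS23] If $\nabla s_\tau\preceq Ae^{-2\tau}I$ for all $\tau>0$, then $p_0$ is the image of $\gamma$ under an $e^{A/2}$-Lipschitz map (the heat-flow map of Kim and Milman).

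## A. Proofs of the lower bounds

### A.1 A test-function identity

Consider one coordinate of (4) on the uniform grid, indexed by the number $j$ of remaining steps:
$$x_N\sim\mathcal N(0,1),\qquad x_{j-1}=(1-h)x_j+2hg_j(x_j)+\sqrt{2h}\,\zeta_j .$$
The functions $g_j$ are bounded. When $g=0$, each $x_j$ is a centered Gaussian with variance in $[1,2]$. Comparing with that chain gives $\mathbb E|x_j|\le\sqrt2+2\sup|g|$.

Let $q_1$ be the density of $x_0$, and set $\psi_\xi(x)=\xi\cos\xi x-x\sin\xi x$. Integration by parts gives
$$\mathbb E\big[\sin(\xi x_0)\,(\log(q_1/\gamma))'(x_0)\big]=-\mathbb E\psi_\xi(x_0).\tag{7}$$
For a standard Gaussian $\zeta$, a direct computation gives
$$\phi(m,v):=\mathbb E\psi_\xi(m+\sqrt v\,\zeta)=e^{-\xi^2v/2}\big[\xi(1-v)\cos\xi m-m\sin\xi m\big],$$
$$\partial_m\phi(m,v)=-e^{-\xi^2v/2}\big[(\xi^2(1-v)+1)\sin\xi m+\xi m\cos\xi m\big].\tag{8}$$

Put $\omega_j=(1-h)^j$ and $v_j=2h\sum_{0\le i<j}\omega_i^2=(1-\omega_j^2)/(1-h/2)$. Then
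$$\tfrac12(jh\wedge1)\le v_j\le2(jh\wedge1),\qquad \bar v:=\omega_N^2+v_N\in[1,2].$$
Let $m_j=\omega_jx_j$ and $e_j=2h\omega_{j-1}g_j(x_j)$. Integrating out $\zeta_j$ shows that $\mathbb E\phi(m_{j-1},v_{j-1})=\mathbb E\phi(m_j+e_j,v_j)$. Hence
$$\mathbb E\psi_\xi(x_0)=\phi(0,\bar v)+\sum_{j=1}^NE_j,\qquad E_j:=\mathbb E\big[\phi(m_j+e_j,v_j)-\phi(m_j,v_j)\big].\tag{9}$$

### A.2 Proof of Proposition 4.1

Below, $K\ge4$ is a large universal constant. The implicit constants do not depend on it until it is fixed.

**Part 1.** Let $\xi=K/\sqrt h$ and $A=\beta/\xi$, and take
$$U(x)=\sum_{i=1}^d\Big(\frac{x_i^2}2-\frac A\xi\cos\xi x_i\Big)+\text{const}.$$
Since $\beta h\le1$, we have $A\le\xi$. Each marginal density is thus within a factor $e^2$ of the Gaussian density, so $\mathrm m_2\lesssim d$.

The upper bound in H1 holds with $L_U=1+\beta$. If $\beta=1/2$, the lower bound holds with $(\alpha,M)=(1/2,1)$. If $\beta hd\le1$, then $A^2d\le\beta$. Over a distance $r$, the map $x\mapsto(A\sin\xi x_i)_i$ then varies by at most $\min(\beta r,2\sqrt\beta)$. This is at most $f_{2\beta}(r)$, because $\tanh u\ge\frac34(u\wedge1)$. So the lower bound holds with $(\alpha,M)=(1,2\beta)$. In both cases $\ell\asymp\beta$.

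The coordinates of the exact-score sampler are independent. The ratio $p_\tau/\gamma$ is the OU semigroup applied to $p_0/\gamma$, so $|g_j|\le Ae^{-jh}$. In particular $\mathbb E|x_j|\lesssim\xi$. By (8),
$$|E_j|\lesssim Ah\xi^2e^{-jh}e^{-\xi^2(jh\wedge1)/4}.$$
Also $|\phi(0,\bar v)|\le\xi e^{-\xi^2/2}\le2A\xi^2e^{-\xi^2/2}$, since $A\xi\ge1/2$. Therefore (9) gives
$$|\mathbb E\psi_\xi(x_0)|\lesssim A\Big(K^2\sum_{j\ge1}e^{-jK^2/4}+\xi^2e^{-\xi^2/4}\Big).$$
As $\xi\ge K$, we can fix $K$ so that $|\mathbb E\psi_\xi(x_0)|\le A/8$.

The last Gaussian increment gives $\mathbb E\sin^2(\xi x_0)\ge\frac12(1-e^{-4K^2})\ge\frac14$. The score of $q_1$ relative to a marginal of $p_0$ is $(\log(q_1/\gamma))'+A\sin\xi x$. By (7), its inner product with $\sin\xi x$ in $L^2(q_1)$ is at least $A/8$. Cauchy–Schwarz and summation over the coordinates yield $\mathcal I(q|p_0)\ge dA^2/64\gtrsim\beta^2dh$.

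**Part 2.** Here $s_\tau=0$, and we perturb only the first coordinate. Let $\mathsf F$ be the set of powers of $2$ in $[K,h^{-1/2}]$. For $\xi\in\mathsf F$, let
$$J_\xi=\{j:\ \xi^{-2}\le jh<4\xi^{-2}\}.$$
These sets are disjoint, and $h|J_\xi|\ge2\xi^{-2}$. Set $g_j(x)=\varepsilon\sin(\xi\omega_jx)$ for $j\in J_\xi$, and $g_j=0$ for all other $j$. Every active index has $jh\le4/K^2\le1/4$, so $\omega_j\ge3/4$ and $v_j\le1/2$.

Let $\mathbb E_0$ refer to the chain with $g=0$, and let $R$ be the likelihood ratio of the perturbed chain with respect to it. Conditioning step by step gives
$$\mathbb E_0R^2\le\exp\Big(2h\sum_j\sup g_j^2\Big)\le e^{8/K^2}.$$
Expectations of functions bounded by $1$ therefore differ by $O(1/K)$ between the two chains. Under $\mathbb E_0$, an active $m_j$ is a centered Gaussian with variance at least $9/16$. Hence, for $\xi,\xi'\in\mathsf F$,
$$\mathbb E[\sin(\xi m_j)\sin(\xi'm_j)]=\tfrac12\mathbf 1_{\xi=\xi'}+O(1/K).$$

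Fix the test frequency $\xi\in\mathsf F$. We have $\xi|e_j|\le2\xi h\le2/K$ and $\mathbb E|m_j|\lesssim1$. Integrating (8) gives, for active $j$,
$$E_j=-\varepsilon h\xi^2e^{-\xi^2v_j/2}\big[\omega_{j-1}(1-v_j)\mathbf 1_{j\in J_\xi}+O(1/K)\big].$$
The weights $h\xi^2e^{-\xi^2v_j/2}$ sum to at most $4$ over the active indices, and to at least $2e^{-4}$ over $J_\xi$. Moreover $\phi(0,\bar v)\le0$. Fixing $K$ large, we obtain $\mathbb E\psi_\xi(x_0)\le-c\varepsilon$ from (9).

Let $G(x)=\sum_{\xi\in\mathsf F}\sin\xi x$. The moment inequality for lacunary series [Zy59, Ch. V, §8] gives $\int_0^{2\pi}G^4\lesssim|\mathsf F|^2$. A Gaussian with variance in $[1,2]$ has bounded density modulo $2\pi$. Therefore
$$\mathbb EG(x_0)^2\le(\mathbb E_0R^2)^{1/2}\big(\mathbb E_0G(x_0)^4\big)^{1/2}\lesssim|\mathsf F|.$$
Summing (7) over $\mathsf F$ and applying Cauchy–Schwarz gives $\mathcal I(q|\gamma)\gtrsim\varepsilon^2|\mathsf F|$. Finally, $|\mathsf F|\gtrsim\log(1/h)$ for $h\le c$.

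**Part 3.** We have $X_k\sim\mathcal N(0,(1+u_k)I)$, where $u_0=0$ and $u_{k+1}=(1-h_k)^2u_k+h_k^2$. Since $(1-h_k)^2\ge e^{-3h_k}$,
$$u_N\ge e^{-3}\sum_{k:\,\tau_{k+1}<1}h_k^2\ge e^{-3}/N .$$
The last inequality is Cauchy–Schwarz, as these steps cover $[0,1]$. The claim follows from $\mathcal I(q|\gamma)=d\,u_N^2/(1+u_N)$.

**Part 4.** Here $s_\tau=e^{-\tau}m$, so $q$ is Gaussian. As $h\to0$, its covariance tends to $I$ and its mean tends to $\int_0^T2e^{-2\tau}m\,d\tau=(1-e^{-2T})m$. Since $\mathcal W_2(p_0,\gamma)=|m|$, the claim follows. ∎

### A.3 Proof of Proposition 4.2

Let $\eta=e^{-M/2}$, and let $\bar p_0$ be the mixture with weights $\frac12-\eta$ and $\frac12+\eta$. Its relative score at level $\tau$ is $r\tanh(rx+\vartheta)$, where $r=e^{-\tau}\sqrt M$ and $\tanh\vartheta=2\eta$. The choice $\vartheta=0$ gives $p_0$. Both laws satisfy H1 with $\alpha=L_U=1$, because $\tanh u-\tanh v\le2\tanh\frac{u-v}2$ for $u\ge v$. Both are within $\sqrt M$ of $\gamma$ in $\mathcal W_2$.

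Run (4) with the exact scores of $\bar p_0$ and $T=M$. For the target $p_0$, H2 holds with $\varepsilon\lesssim\sqrt M\eta$. Theorem 3.2(c), applied to the target $\bar p_0$, gives $\limsup_{h\to0}\mathcal W_2(q,\bar p_0)\lesssim M^{3/2}e^{-M}$.

Let $a=1/(4\sqrt M)$. We have $\bar p_0((0,\infty))\ge\frac12+\frac\eta2$, and the density of $\bar p_0$ is at most $\eta$ on $[0,a]$. Every coupling of $p_0$ and $\bar p_0$ therefore moves mass at least $\eta/4$ from $(-\infty,0]$ to $[a,\infty)$. Together with (1), this gives
$$\frac{e^{-M/4}}{8\sqrt M}\le\mathcal W_2(p_0,\bar p_0)\lesssim M^{3/2}e^{-M}+C_0M^{3/2}e^{-M/2}.$$
The claim follows for large $M$. ∎

## B. Propagation of the assumptions and of Fisher information

### B.1 Consequences of weak log-concavity

Set $a_\tau=\alpha+(1-\alpha)e^{-2\tau}$ and $c_\tau=e^{-\tau}/a_\tau$. Under H1, [CLP23, Lemma 5.9], restated in [GSO25, Appendix B], gives
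$$\langle\nabla\log p_\tau(x)-\nabla\log p_\tau(y),x-y\rangle\le-\frac\alpha{a_\tau}r^2+c_\tau r\,f_M(c_\tau r),\qquad r=|x-y|.\tag{10}$$
Note that $f_M(r)\le\min(Mr,2\sqrt M)$.

**Lemma B.1.** Assume H1, and let $\ell,\Lambda$ be as in Section 3.

(i) $\mathrm{KL}(\cdot|p_0)\le\frac\Lambda2\mathcal I(\cdot|p_0)$.

(ii) Condition (L) holds.

(iii) If H2 holds and all steps are at most $1/(8\ell)$, then $\Gamma\lesssim\ell^2d+\ell\,\mathrm m_2+\ell\varepsilon^2$.

*Proof.* (i) We follow [CLP23]. If $X\sim p_0$, the law of $\sqrt\alpha X$ satisfies H1 with $(\alpha,M)$ replaced by $(1,M/\alpha)$. For that law, (10) gives $\nabla s_\tau\preceq(M/\alpha)e^{-2\tau}I$. By (F4), $p_0$ is a $\sqrt\Lambda$-Lipschitz image of $\gamma$. The Gaussian logarithmic Sobolev inequality then gives (i).

For the other parts, replace $\alpha$ by $\alpha\wedge1$, which preserves H1. Then $\max(\alpha,e^{-2\tau})\le a_\tau\le1$, so $Mc_\tau^2\le M/\alpha\le\ell$.

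(ii) For $\tau>0$, (10) gives $\nabla^2\log p_\tau\preceq\ell I$. Let $\Sigma$ be the covariance of the data conditionally on its noisy version at level $\tau$. Then
$$\nabla^2\log p_\tau=-\sigma_\tau^{-2}I+e^{-2\tau}\sigma_\tau^{-4}\Sigma .$$
The Cramér–Rao inequality gives $\Sigma\succeq(L_U+e^{-2\tau}\sigma_\tau^{-2})^{-1}I$. Hence
$$-\nabla^2\log p_\tau\preceq\frac{L_U}{L_U\sigma_\tau^2+e^{-2\tau}}\,I\preceq\ell I .$$
At $\tau=0$, H1 gives $-MI\preceq\nabla^2U\preceq L_UI$ in the sense of distributions.

(iii) Let $\bar X$ and $D$ be as in Appendix D. Let $Y$ solve (3) from $Y_0\sim p_T$ with the same Brownian motion, and put $r_t=|Y_t-\bar X_t|$. By (10), for a.e. $t$,
$$\dot r_t\le(1-2\alpha/a_{T-t})\,r_t+4\sqrt\ell+|D_t| .$$
Since $2\alpha/a_\tau=\frac d{d\tau}\log(e^{2\tau}a_\tau)$, for $\tau\le\tau'$ we have
$$\exp\int_\tau^{\tau'}\Big(1-\frac{2\alpha}{a_u}\Big)du=e^{-(\tau'-\tau)}\frac{a_\tau}{a_{\tau'}}\le\ell\,e^{-(\tau'-\tau)}.$$
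Thus $\|r_t\|\le\ell\big(\|r_0\|+4\sqrt\ell+\sup_u\|D_u\|\big)$. Using $\|Y_t\|^2\le d+\mathrm m_2$ and Lemma D.1(i), we obtain
$$\sqrt{\mathrm m_\star}\le C\ell\big(\sqrt{\ell d}+\sqrt{\mathrm m_2}+\varepsilon\big)+\tfrac12\sqrt{\mathrm m_\star}.$$
So $\mathrm m_\star\lesssim\ell^2(\ell d+\mathrm m_2+\varepsilon^2)$, which proves (iii). ∎

### B.2 Stability of the backward kernel

Assume (L). Fix $0<\delta\le1/(8\ell)$ and $\tau\in[\delta,T]$, and write $p=p_\tau$ and $p'=p_{\tau-\delta}$. Let $Q_z=Q(z,\cdot)$ be the density of $\mathcal N(e^{-\delta}z,\sigma_\delta^2I)$. The transition kernel $S=S^{\tau,\tau-\delta}$ of (3) has density
$$S_y(z)=p'(z)\,Q(z,y)/p(y).$$
Set $\lambda=e^{-2\delta}/\sigma_\delta^2=1/(e^{2\delta}-1)$. Then $\frac1{2\delta}-\frac12\le\lambda\le\frac1{2\delta}$. The Hessian of $-\log S_y$ lies between $(\lambda-\ell)I$ and $(\lambda+\ell)I$. In particular, $S_y$ is $1/(4\delta)$-strongly log-concave.

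A probability density $e^{-V}$ with $A$-Lipschitz $\nabla V$ satisfies $e^{-V+|\nabla V|^2/(2A)}\le(A/2\pi)^{d/2}$. To see this, integrate the quadratic upper bound on $V$. Hence $S_y$ and $\nabla S_y$ are bounded uniformly in $y$, and mixtures of these densities can be differentiated under the integral sign.

We have $\nabla_z\log Q(z,y)=e^{-\delta}(y-e^{-\delta}z)/\sigma_\delta^2$. The distance between two means is at most $\mathcal W_2$, so (F1) gives, for every law $\rho$,
$$\Big|\int\nabla_z\log Q(z,y)\,\rho(dy)\Big|^2\le2\lambda\,\mathrm{KL}(\rho|Q_z).\tag{11}$$

The next lemma is an integrated form of the local logarithmic Sobolev inequalities [BGL14, §5.5]. Its last assertion is the OU form of the monotonicity in [Wi25].

**Lemma B.2.** If $\mathrm{KL}(\nu|p)<\infty$, then
$$\delta\,\mathcal I(\nu S|p')\le\frac{\mathcal I(\nu S|p')}{2\lambda}\le\mathrm{KL}(\nu|p)-\mathrm{KL}(\nu S|p')\le\frac{\sigma_\delta^2}2\,\mathcal I(\nu|p).$$
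In particular, $\mathcal I(\nu S|p')\le e^{-2\delta}\mathcal I(\nu|p)$.

*Proof.* Let $Y\sim\nu$ and, given $Y$, let $Z\sim S_Y$. By the chain rule, the entropy difference equals $\mathbb E\,\mathrm{KL}(\mathcal L(Y|Z)\,|\,Q_Z)$. Moreover,
$$\nabla\log(\nu S/p')(Z)=\mathbb E[\nabla_z\log Q(Z,Y)\,|\,Z].$$
The lower bound therefore follows from (11).

The density of $\mathcal L(Y|Z)$ with respect to $Q_Z$ is proportional to $d\nu/dp$. The upper bound follows by applying (F1) to $Q_Z$ and averaging over $Z$. ∎

We now show that the contraction survives perturbation. The use of an auxiliary starting point in the chain rule is in the spirit of [AC23].

**Lemma B.3.** Let $(R_v)_{v\in\mathbb R^d}$ be either the family $(S_v)$ or the family $(\mathcal N(v,2\delta I))$. Let $(Y,V)$ be a random pair with $Y\sim\nu\in\mathcal P_2$. Given $(Y,V)$, let $Z\sim R_V$. Then
$$\sqrt{\mathcal I(\mathcal L(Z)|p')}\le e^{-\delta}\sqrt{\mathcal I(\nu|p)}+3\eta,\qquad\text{where }\eta^2=\mathbb E\,\mathcal I(R_V|S_Y).$$

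*Proof.* Put $\rho=\mathcal L(Z)$ and $F=\sqrt{\mathcal I(\nu|p)}$. We may assume that $F$ and $\eta$ are finite. Then $\mathrm{KL}(\nu|p)<\infty$ by (F2).

We have $\nabla\log\rho(Z)=\mathbb E[\nabla\log R_V(Z)|Z]$ and $\nabla\log p'(z)=\nabla\log S_y(z)-\nabla_z\log Q(z,y)$. Therefore
$$\nabla\log\frac\rho{p'}(Z)=\mathbb E\Big[\nabla\log\frac{R_V}{S_Y}(Z)\,\Big|\,Z\Big]+\mathbb E\big[\nabla_z\log Q(Z,Y)\,\big|\,Z\big].$$
By Jensen's inequality and (11),
$$\sqrt{\mathcal I(\rho|p')}\le\eta+\sqrt{2\lambda G},\qquad G:=\mathbb E\,\mathrm{KL}(\mathcal L(Y|Z)\,|\,Q_Z).\tag{12}$$

Apply (F1) to $S_Y$, and use the convexity of $\mathrm{KL}$ and of $\mathcal W_2^2$. This gives
$$\mathbb E\,\mathrm{KL}(\mathcal L(Z|Y)\,|\,S_Y)\le2\delta\eta^2,\qquad\mathcal W_2(\rho,\nu S)\le4\delta\eta .$$
Now expand the entropy of $\mathcal L(Y,Z)$ relative to $p(y)S_y(z)=p'(z)Q(z,y)$ in both orders. We get
$$G\le\big[\mathrm{KL}(\nu|p)-\mathrm{KL}(\nu S|p')\big]+\big[\mathrm{KL}(\nu S|p')-\mathrm{KL}(\rho|p')\big]+2\delta\eta^2 .$$
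By Lemma B.2, the first bracket is at most $\sigma_\delta^2F^2/2$. By (F2) and Lemma B.2, the second is at most $4\delta\eta e^{-\delta}F+8\ell\delta^2\eta^2$.

Since $\lambda\sigma_\delta^2=e^{-2\delta}$, $2\lambda\delta\le1$ and $8\ell\delta\le1$,
$$2\lambda G\le e^{-2\delta}F^2+4\eta e^{-\delta}F+3\eta^2\le(e^{-\delta}F+2\eta)^2 .$$
Substituting in (12) completes the proof. ∎

**Corollary B.4.** Inequality (5) holds for all $\mu,\nu\in\mathcal P_2$.

*Proof.* Take $R_v=S_v$, and let $(V,Y)$ be an optimal coupling of $(\mu,\nu)$. The gradient $\nabla\log(S_v/S_y)$ is the constant vector $(v-y)/(2\sinh\delta)$. Hence $\eta\le\mathcal W_2(\mu,\nu)/(2\delta)$. ∎

### B.3 Addition of errors in squares

The next lemma adapts Brezis's regularization estimate for gradient flows (see [AGS08, Theorem 4.3.2]) to a moving, non-convex target.

**Lemma B.5.** In the setting of B.2, suppose that $\tau>\delta$. Then (6) holds for all $\mu,\nu\in\mathcal P_2$.

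*Proof.* We may assume that $F=\sqrt{\mathcal I(\nu|p)}$ is finite. For $u\in[0,\delta]$, put $\rho_u=p_{\tau-u}$ and $\mu_u=\mu S^{\tau,\tau-u}$.

*Step 1: a comparison curve.* Let $\Phi_u$ be the flow of $\dot x=s_{\tau-u}(x)$, and set $\nu_u=(\Phi_u)_\#\nu$. The forward equation $\partial_\tau p_\tau=\nabla\cdot(p_\tau s_\tau)$ shows that $(\Phi_u)_\#p=\rho_u$. Hence $d\nu_u/d\rho_u=(d\nu/dp)\circ\Phi_u^{-1}$. Since $\Phi_u^{-1}$ is $e^{2\ell u}$-Lipschitz,
$$\mathrm{KL}(\nu_u|\rho_u)=\mathrm{KL}(\nu|p),\qquad\sqrt{\mathcal I(\nu_u|\rho_u)}\le e^{2\ell u}F .$$
Define $w(u)=\mathcal W_2(\mu_u,\nu_u)$, which is continuous on $[0,\delta]$, and $g(u)=\mathrm{KL}(\nu|p)-\mathrm{KL}(\mu_u|\rho_u)$. Applying (F2) at $\nu_u$ gives
$$g(u)\le e^{2\ell u}Fw(u)+\tfrac\ell2w(u)^2 .\tag{13}$$

*Step 2: a differential inequality.* For $u>0$, the ratio $\mu_u/\rho_u$ is an everywhere finite integral of Gaussian kernels, so it is smooth and positive. By the Fokker–Planck equation, $\mu_u$ has velocity
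$$b_{\tau-u}-\nabla\log\mu_u=s_{\tau-u}-\nabla\log(\mu_u/\rho_u).$$
Corollary B.4, with $p$ in place of $\nu$, bounds $\mathcal I(\mu_u|\rho_u)$ uniformly for $u$ away from $0$. Thus (F3) applies on $[u_0,\delta]$ for every $u_0>0$.

Combine (F3) with (F2) at $\mu_u$ and the Lipschitz bound on $s$. For a.e. $u$,
$$\tfrac12(w^2)'(u)\le\tfrac52\ell\,w(u)^2+g(u).\tag{14}$$
Together, (13) and (14) give $(w^2)'\le(6\ell+\delta^{-1})w^2+2\delta F^2$. By Grönwall's lemma,
$$\sup_{[0,\delta]}w^2\lesssim w(0)^2+\delta^2F^2 .\tag{15}$$

*Step 3: integration.* Let $J=\mathcal I(\mu S|p')$. Lemma B.2, applied to $\mu_u$ over the remaining time $\delta-u$, gives $g(u)\le g(\delta)-(\delta-u)J$. Integrating (14), we obtain
$$w(\delta)^2-w(0)^2\le5\ell\delta\sup w^2+2\delta g(\delta)-\delta^2J .$$
By (13) and Young's inequality,
$$2\delta g(\delta)\le w(\delta)^2+e^{4\ell\delta}\delta^2F^2+\ell\delta\,w(\delta)^2 .$$
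The terms $w(\delta)^2$ with coefficient one cancel, leaving
$$\delta^2J\le w(0)^2+e^{4\ell\delta}\delta^2F^2+6\ell\delta\sup w^2 .$$
Together with (15), this proves (6). ∎

## C. Main Theorem

Write $h(\tau)=h_k$ for $\tau\in(\tau_{k+1},\tau_k]$, and let $h_\circ=h_{N-1}$ be the last step. Define
$$\mathcal H_1=\int_0^Te^{-\tau}h(\tau)^2\,d\tau,\qquad\mathcal H_2=\int_0^1\frac{h(\tau)^2}{(\tau\vee h_\circ)^2}\,d\tau,$$
$$\mathcal E=e^{-4T}\mathcal W_2^2(p_0,\gamma)+\varepsilon^2+\ell\,\Gamma\mathcal H_1 .$$
Recall that $\Gamma=\ell^2d+\mathrm m_\star/\ell$ involves the second moments of the iterates.

**Theorem C.1.** Assume (L) and H2. Let $T\ge1$, and let all steps be at most $1/(8\ell)$. Then
$$\mathcal I(q|p_0)\lesssim\ell^2\mathcal E+\varepsilon^2\log(1/h_\circ)+\Gamma\mathcal H_2 .$$
If moreover $\mathrm{KL}(\cdot|p_0)\le\frac\Lambda2\mathcal I(\cdot|p_0)$, then $\mathcal W_2(q,p_0)\lesssim(1+\ell\Lambda)\sqrt{\mathcal E}$.

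*Proof.* Let $i_0\ge0$ be the largest integer with $2^{i_0}h_\circ\le1/(8\ell)$, and set $\theta_i=2^ih_\circ$ for $0\le i\le i_0$. Then $\theta_{i_0}\asymp1/\ell$. Divide $[\theta_{i_0},T]$ into intervals of equal length $\delta\in[\frac1{16\ell},\frac1{8\ell}]$, with endpoints $\theta_{i_0}<\dots<\theta_{i_1}=T$. These points need not belong to the grid.

Let $q_\tau=\mathcal L(\bar X_{T-\tau})$, where $\bar X$ is the interpolated sampler of Appendix D. Define
$$\nu_{i_1}=p_T,\qquad\nu_i=q_{\theta_{i+1}}S^{\theta_{i+1},\theta_i}\quad(0\le i<i_1),$$
$$F_i=\sqrt{\mathcal I(\nu_i|p_{\theta_i})},\qquad w_i=\mathcal W_2(q_{\theta_i},\nu_i).$$
Then $F_{i_1}=0$, and the contraction of the OU flow gives $w_{i_1}\le e^{-T}\mathcal W_2(p_0,\gamma)$. For $i<i_1$, Lemma D.1(ii) gives
$$w_i^2\lesssim(\theta_{i+1}-\theta_i)^2\varepsilon^2+\Gamma\int_{\theta_i}^{\theta_{i+1}}h(\tau)^2\,d\tau .\tag{16}$$

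**High noise.** For $i_0\le i<i_1$, inequality (5) gives $F_i\le e^{-\delta}F_{i+1}+3w_{i+1}/(2\delta)$. Iterating, and using $\theta_{i_0}+\delta\le1/4$,
$$F_{i_0}+\ell w_{i_0}\lesssim\ell\sum_{i=i_0}^{i_1}e^{-\theta_i}w_i .$$
Separate the term $i=i_1$ and apply Cauchy–Schwarz to the others. Since $\sum_{i\ge i_0}e^{-\theta_i}\lesssim\ell$, (16) yields
$$F_{i_0}^2+\ell^2w_{i_0}^2\lesssim\ell^2e^{-4T}\mathcal W_2^2(p_0,\gamma)+\ell^3\sum_{i=i_0}^{i_1-1}e^{-\theta_i}w_i^2\lesssim\ell^2\mathcal E .\tag{17}$$

**Low noise.** For $0\le i<i_0$, inequality (6) gives
$$F_i^2\le e^{C\ell\theta_i}\big(F_{i+1}^2+4w_{i+1}^2/\theta_{i+1}^2\big).$$
The product of the prefactors is bounded by a universal constant, because $\ell\sum_{i<i_0}\theta_i\le1/8$. For $i<i_0$, (16) also gives
$$\frac{w_i^2}{\theta_i^2}\lesssim\varepsilon^2+\Gamma\int_{\theta_i}^{2\theta_i}\frac{h(\tau)^2}{\tau^2}\,d\tau .$$
Since $i_0\le\log_2(1/h_\circ)$, these bounds and (17) imply
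$$F_0^2+\frac{w_0^2}{h_\circ^2}\lesssim F_{i_0}^2+\sum_{i=0}^{i_0}\frac{w_i^2}{\theta_i^2}\lesssim\ell^2\mathcal E+\varepsilon^2\log\frac1{h_\circ}+\Gamma\mathcal H_2 .\tag{18}$$

**Last step.** Let $S=S^{h_\circ,0}$, and let $\bar z(y)$ be the mean of $S_y$. Synchronous coupling in (3) shows that $\bar z$ is $e^{3/8}$-Lipschitz. Couple $Y\sim\nu_0$ optimally with $X=X_{N-1}$, and put
$$V=X+h_\circ\big(-X+2\hat s(h_\circ,X)\big).$$
Then $q$ is the mixture of the laws $\mathcal N(V,2h_\circ I)$.

The vector $V-\bar z(X)$ is the conditional mean, given $X$, of the difference between the sampler and the exact diffusion restarted from $X$. By Jensen's inequality and Lemma D.1(ii),
$$\|V-\bar z(X)\|^2\lesssim h_\circ^2\varepsilon^2+\Gamma h_\circ^3 .$$
Also $\|\bar z(X)-\bar z(Y)\|\le2w_0$. Lemma D.2 now gives
$$\mathbb E\,\mathcal I\big(\mathcal N(V,2h_\circ I)\,\big|\,S_Y\big)\lesssim w_0^2/h_\circ^2+\varepsilon^2+\Gamma h_\circ .$$
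By Lemma B.3,
$$\mathcal I(q|p_0)\lesssim F_0^2+w_0^2/h_\circ^2+\varepsilon^2+\Gamma h_\circ .$$
Since $h_\circ\le\mathcal H_2$, the first assertion follows from (18).

**Wasserstein bound.** Let $\nu=q_{\theta_{i_0}}S^{\theta_{i_0},0}$. By (5) and (17), $\mathcal I(\nu|p_0)\lesssim\ell^2\mathcal E$. Hence (F1) gives $\mathcal W_2(\nu,p_0)\lesssim\ell\Lambda\sqrt{\mathcal E}$. Lemma D.1(ii) on $[0,\theta_{i_0}]$ gives $\mathcal W_2^2(q,\nu)\lesssim\mathcal E$. The triangle inequality completes the proof. ∎

**Proof of Theorem 3.2.** By Lemma B.1, Theorem C.1 applies whenever the steps are at most $1/(8\ell)$, with $\Gamma\lesssim\ell^2d+\ell\,\mathrm m_2+\ell\varepsilon^2$.

On the uniform grid, $\mathcal H_1\le h^2$ and $\mathcal H_2\le2h$. Since $\ell h\le1$, the term $\ell\varepsilon^2$ in $\Gamma$ contributes $O(\varepsilon^2)$ to both $\mathcal E$ and $\Gamma\mathcal H_2$. This proves (a). Letting $r\to\infty$ in H1 shows that $\alpha\le L_U$, so $\ell\Lambda\ge1$. This proves (c).

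On the graded grid, $h_\circ=n^{-3}$, and all steps are at most $\max(3,T-1)/n\le1/(8\ell)$. On the $j$-th step of $[0,1]$ we have $h(\tau)\le3j^2/n^3$ and $\tau\vee h_\circ\ge j^3/(8n^3)$. Each such step contributes $O(n^{-3})$ to $\mathcal H_2$, so $\mathcal H_2\lesssim n^{-2}$.

On $[1,T]$, the function $e^{-(\tau-1)/4}$ changes by at most $1/n$ over each step. Hence $h(\tau)\le4e^{\tau/4}/n$ on all of $(0,T]$, and $\mathcal H_1\lesssim n^{-2}$. Since $N\asymp n\ge\ell$, part (b) follows. ∎

## D. Technical lemmata

Let $t_k=T-\tau_k$ and $\hat b_k=-X_k+2\hat s(\tau_k,X_k)$. For $t\in[t_k,t_{k+1})$, define
$$\bar X_t=X_k+(t-t_k)\hat b_k+\sqrt2\,(B_t-B_{t_k}),\qquad D_t=b_{T-t}(\bar X_t)-\hat b_k,$$
and set $\bar X_T=X_N$. Here the noises in (4) are realized as increments of the Brownian motion $B$. The variable $\bar X_t$ is a convex combination of $X_k$ and $X_{k+1}$ plus a Brownian bridge. Hence $\|\bar X_t\|\le\sqrt{\mathrm m_\star}+\sqrt{h_kd}\le2\sqrt{\mathrm m_\star}$.

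The next lemma uses the Itô expansion of the drift from [CDG23, GSO25]. It also uses the orthogonality of martingale terms that underlies the first-order bounds of [Ko26, ZPW26].

**Lemma D.1.** Assume (L) and H2, and let all steps be at most $1/(8\ell)$.

(i) For $t\in[t_k,t_{k+1})$, $\ \|D_t\|\le4\varepsilon+4h_k\sqrt{\mathrm m_\star}+7\ell\sqrt{h_kd}$.

(ii) Let $[a,a+\delta]\subset[0,T]$ with $\delta\le1/(8\ell)$. Let $Y$ solve (3) on this interval, with the same Brownian motion and $Y_a=\bar X_a$. Then
$$\|Y_{a+\delta}-\bar X_{a+\delta}\|^2\lesssim\delta^2\varepsilon^2+\Gamma\int_{T-a-\delta}^{T-a}h(\tau)^2\,d\tau .$$

*Proof.* (i) The function $u=\log(p_\tau/\gamma)$ solves the Hamilton–Jacobi–Bellman equation
$$\partial_\tau u=\Delta u-x\cdot\nabla u+|\nabla u|^2 .$$
Differentiating gives $(-\partial_\tau+\Delta+b_\tau\cdot\nabla)s_\tau=s_\tau$, and hence $(-\partial_\tau+\Delta+b_\tau\cdot\nabla)b_\tau=x$. By Itô's formula, $D_t=A_t+\Xi_t$ on $[t_k,t_{k+1})$, where
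$$A_t=D_{t_k}+\int_{t_k}^t\big(\bar X_r-\nabla b_{T-r}(\bar X_r)D_r\big)dr,\qquad\Xi_t=\sqrt2\int_{t_k}^t\nabla b_{T-r}(\bar X_r)\,dB_r .$$
H2 gives $\|D_{t_k}\|\le2\varepsilon$, and Itô's isometry gives $\|\Xi_t\|^2\le18\ell^2h_kd$. Apply Grönwall's lemma pathwise, and then Minkowski's inequality. This yields
$$\|D_t\|\le e^{3/8}\big(2\varepsilon+2h_k\sqrt{\mathrm m_\star}+3\ell\sqrt{2h_kd}\big),$$
which proves (i).

(ii) Substituting (i) in the definition of $A_t$ gives
$$\|A_t\|^2\lesssim\varepsilon^2+h_k^2(\mathrm m_\star+\ell^3d)=\varepsilon^2+\ell\,\Gamma h_k^2 .$$
Let $J\subset[a,a+\delta]$ be an interval, and put $J_k=J\cap[t_k,t_{k+1})$. The variables $\int_{J_k}\Xi_t\,dt$ are martingale differences in $k$, so
$$\Big\|\int_J\Xi_t\,dt\Big\|^2\le18\ell^2d\sum_k|J_k|^2h_k\le18\,\Gamma\sum_k|J_k|h_k^2 .$$
By Cauchy–Schwarz and $\ell\delta\le1$,
$$\Big\|\int_JA_t\,dt\Big\|^2\lesssim\delta^2\varepsilon^2+\Gamma\sum_k|J_k|h_k^2 .$$
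Thus $\|\int_JD_t\,dt\|^2$ obeys the bound claimed in (ii), uniformly in $J$. Finally,
$$|Y_t-\bar X_t|\le3\ell\int_a^t|Y_r-\bar X_r|\,dr+\Big|\int_a^tD_r\,dr\Big| .$$
Grönwall's lemma and Minkowski's inequality complete the proof. ∎

**Lemma D.2.** In the setting of B.2, let $\bar z(y)$ be the mean of $S_y$. For all $v,y\in\mathbb R^d$,
$$\mathcal I\big(\mathcal N(v,2\delta I)\,\big|\,S_y\big)\lesssim\frac{|v-\bar z(y)|^2}{\delta^2}+\ell^2\delta d .$$

*Proof.* Let $Z\sim\mathcal N(v,2\delta I)$ and $Z'\sim S_y$ be independent, and write $\bar z=\bar z(y)$. Since $\mathbb E\nabla\log S_y(Z')=0$,
$$\nabla\log S_y(z)=-\lambda(z-\bar z)+\nabla\log p'(z)-\mathbb E\nabla\log p'(Z').$$
The score of $\mathcal N(v,2\delta I)$ relative to $S_y$, evaluated at $Z$, is therefore
$$\Big(\lambda-\frac1{2\delta}\Big)(Z-v)+\lambda(v-\bar z)-\big(\nabla\log p'(Z)-\mathbb E\nabla\log p'(Z')\big).$$
The first two terms have $L^2$ norms at most $\frac12\sqrt{2\delta d}$ and $|v-\bar z|/(2\delta)$. By the covariance bound in (F1), the third has norm at most
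$$\ell\|Z-Z'\|\le\ell\big(\sqrt{2\delta d}+|v-\bar z|+\sqrt{4\delta d}\big).$$
Since $1\le\ell\le1/(8\delta)$, the claim follows. ∎
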